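# Uncertainty scores in optimal memory: linear in the rank, tight for every spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sketched Lanczos score of Miani, Beretta and Hauberg compresses a rank-$k$ curvature model of a network with $t$ outputs into $\tilde O(k^2t\varepsilon^{-2})$ numbers, with additive error. We reduce this to $O(k\varepsilon^{-2}\log(1/\delta))$ numbers, for failure probability $\delta$, and we make the error *relative*. One Lanczos run and sparse sketches still suffice. We then determine the optimal number of *bits*. For a Laplace covariance whose non-negligible curvature eigenvalues are $\lambda_i$, in units of the prior precision, it is $\Theta\big(\varepsilon^{-2}\log(1/\delta)\sum_i\log(1+\lambda_i^2)\big)$ in high dimension. A fast streaming algorithm attains this bound, and the lower bound holds separately for each spectrum.

## 1 Introduction

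Curvature-based uncertainty scores are limited by what can be stored. Keeping $k$ eigenvectors of the Generalized Gauss-Newton (GGN) matrix of a $p$-parameter network costs as much as keeping $k$ copies of the network.

Miani et al. (2024) avoid this cost by sketching each Lanczos vector as it appears. Their main result is the "Orthogonalizing the sketch" lemma, with its extension to matrix queries. It shows that
$$O\big(k^2t\,\varepsilon^{-2}\log p\,\log(kt/\delta)\big)$$
numbers determine the score of a Jacobian $\mathbf J\in\mathbb R^{t\times p}$ up to $\varepsilon\|\mathbf J\|_F^2$. The memory is quadratic in the rank and grows with the number of outputs. The error can also exceed the score itself, which happens when the Jacobian lies close to the leading eigenspace.

**In this work**, we remove these three losses and show that the resulting memory is optimal. Write $m=\varepsilon^{-2}\log(1/\delta)$. Our contribution has three parts.

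1. One pass over any $k$ linearly independent vectors yields $O(km)$ numbers that give the score to relative error $\varepsilon$ (Theorem 3.1).
2. Any low-rank Laplace covariance can be encoded efficiently in $O(m\mathcal I)$ bits. Up to constants, $\mathcal I$ is the Kullback–Leibler divergence of the centered posterior from the prior (Theorem 3.3).
3. No data structure uses fewer bits, beyond a constant factor, even if it is designed for one known spectrum (Theorem 3.4).

For the additive score guarantee of Miani et al., the optimal memory is therefore $\Theta(k\varepsilon^{-2}\log(1/\delta))$ bits.

## 2 Background

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. All hidden constants are absolute, and $0<\varepsilon,\delta\le1/10$. Arithmetic is exact unless rounding is stated.

### 2.1 Uncertainty score

Let $X=\mathbf J^\top\in\mathbb R^{p\times t}$. The linearized predictive variance under a parameter covariance $M$ is
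$$\sigma(X)=\operatorname{Tr}(X^\top MX),\qquad M=I-\sum_{i=1}^k\frac{\lambda_i}{1+\lambda_i}u_iu_i^\top .$$
Here $U=[u_1|\cdots|u_k]$ has orthonormal columns and $\infty\ge\lambda_1\ge\dots\ge\lambda_k>0$. If the $\lambda_i$ are GGN eigenvalues divided by the prior precision, then $M$ is the rescaled Laplace covariance $M_{\rm eig}$. If all $\lambda_i=\infty$, it is the local ensemble projector $M_{\rm noeig}=I-UU^\top$ (Madras et al., 2019).

**Definition 2.1 (Summary).** Let $0\le\eta\le1$. An $(\varepsilon,\delta,\eta)$-summary is a randomized encoding of $M$ with a decoder $\hat\sigma$ such that, for every fixed $M$ and $X$,
$$\Pr\Big(|\hat\sigma(X)-\sigma(X)|\le\varepsilon\big(\sigma(X)+\eta\|X\|^2\big)\Big)\ge1-\delta .$$
The encoder and decoder share a random seed that is independent of the input.

The case $\eta=0$ is relative error. The case $\eta=1$ is the guarantee of Miani et al., up to a factor two in $\varepsilon$. The memory will be governed by
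$$\mathcal I=\sum_{i=1}^k\log(1+\bar\lambda_i^2),\qquad\bar\lambda_i=\min\{\lambda_i,1/\eta\}.$$
For $M_{\rm noeig}$ we have $\mathcal I=\Theta(k\log(2/\eta))$. For $M_{\rm eig}$ and $\eta=0$, a termwise comparison shows that $\mathcal I$ is within constant factors of
$$\mathrm{KL}\big(\mathcal N(0,M)\,\|\,\mathcal N(0,I)\big)=\frac12\sum_i\Big(\log(1+\lambda_i)-\frac{\lambda_i}{1+\lambda_i}\Big).$$

### 2.2 The Lanczos algorithm

Low-memory Lanczos emits the columns of a matrix $V\in\mathbb R^{p\times k}$ one at a time, together with a tridiagonal matrix $T$, using $O(p)$ space. We call one run a *pass*. Restarting from the same vector gives another pass.

The columns are orthonormal in exact arithmetic but can be far from orthonormal in practice. Like Miani et al., we therefore allow any full-rank $V$ in our one-pass result. There $U$ denotes an orthonormal basis of its range.

### 2.3 Sketching

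A *CountSketch* of size $s$ (Charikar et al., 2002) maps $e_j$ to $\xi_je_{b(j)}\in\mathbb R^s$. The buckets $b(j)\in\mathbb Z_s$ are uniform and pairwise independent. The signs $\xi_j$ are uniform, 4-wise independent, and independent of the buckets.

A *TensorSketch* (Pagh, 2013) combines two independent CountSketches into a linear map on matrices,
$$\mathcal T(e_ie_j^\top)=\xi_i\xi'_j\,e_{b(i)+b'(j)}.$$
Both $\mathcal T(yx^\top)$ and $(\mathcal T^*z)x$, where $\mathcal T^*$ is the adjoint, reduce to one cyclic convolution of length $s$. All sizes are rounded up to powers of two. The next bound is standard (proof in Appendix A.1).

**Lemma 2.2 (Sketching inner products).** Let $\mathcal S$ be a TensorSketch of size $s$, or a CountSketch of size $s$ applied to each column. Then $\langle\mathcal SA,\mathcal SA'\rangle$ has mean $\langle A,A'\rangle$ and variance at most $9\|A\|^2\|A'\|^2/s$.

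We also need one subspace embedding, with constant distortion only.

**Theorem 2.3 (Special case of Theorem 3.2 in Chenakkod et al., 2024).** There is a random matrix $S$ with $\Theta(k)$ rows, $O(\log^3 2k)$ nonzeros per column and $\mathbb ES^\top S=I$, generated by $O(\log2k)$-wise independent hashing, with the following property. For every $U\in\mathbb R^{p\times k}$ with orthonormal columns, all singular values of $SU$ lie in $[0.95,1.05]$ with probability at least $0.99$.

For $k\le10$, apply the cited theorem in dimension $11$ after padding.

*Random rounding with step $\Delta$* moves each entry independently to a neighboring point of $\Delta\mathbb Z$, preserving its mean. The error in each entry has variance at most $\Delta^2/4$.

## 3 Method

Our two algorithms share one structure. Let $d$ be a power of two that is a sufficiently large constant multiple of $\varepsilon^{-2}$. A *repetition* draws a CountSketch $\Gamma\in\mathbb R^{d\times p}$. The quantity $\|\Gamma M^{1/2}X\|^2$ estimates the score to relative error, but $\Gamma M^{1/2}$ has $dp$ entries.

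We instead store two independently compressed versions of this matrix, called *branches*. The repetition returns the inner product of the two branch outputs, which avoids the bias caused by squaring the compression noise. An aborted repetition returns zero. The final answer is the median of $O(\log(1/\delta))$ repetitions, run in parallel.

### 3.1 Debiased Sketched Lanczos

Consider first running the algorithm of Miani et al. with a sketch $S$ of only $O(k)$ rows. Factor $SV=U_SR_S$ and put $B=VR_S^{-1}$. This sketch is too coarse to give the score, but it achieves two things. The basis $B$ is well conditioned. Moreover, the residual
$$Y=X-BU_S^\top SX$$
has the same score as $X$ and satisfies $\|Y\|^2=O(\sigma(X))$. An additive estimate for $Y$ is thus a relative estimate for $X$.

It remains to remove the component of $Y$ in the range of $B$. This requires $(B^\top B)^{-1}$, and the inverse of a sketched Gram matrix is biased. We use a Neumann series with a fresh sketch in each factor.

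> **Algorithm 1: Debiased Sketched Lanczos (one repetition)**
>
> 1. Draw $S$ and $\Gamma$. In each branch, draw CountSketches $C_0,\dots,C_\ell$, where $\ell=\log_2d$ and $C_j$ has size $s_j=225k+2^{-j}d$, rounded up.
> 2. As the columns of $V$ arrive, record $SV$, $\Gamma V$ and all $C_jV$.
> 3. Factor $SV=U_SR_S$, aborting if $R_S$ is singular. Multiply by $R_S^{-1}$ to obtain $\Gamma B$ and all $C_jB$.
> 4. In each branch, set $H_j=(C_jB)^\top C_jB$ and
> $$K=\sum_{j=0}^{\ell-1}(I-H_j)\cdots(I-H_1),\qquad L=K(C_0B)^\top,\qquad\Phi=\big[(I-LC_0B)U_S^\top\ \big|\ L\big].$$
> The term $j=0$ of $K$ is the identity.
> 5. Store $Z=(\Gamma B)\Phi$, multiplied out if $k\ge d$ and as two factors otherwise.
> 6. On query $X$, the branch outputs $\Gamma X-Z\Sigma X$, where $\Sigma$ stacks $S$ on top of $C_0$.

**Theorem 3.1 (One pass, relative error).** Let $V\in\mathbb R^{p\times k}$ have full column rank. Algorithm 1 reads its columns once and produces an $(\varepsilon,\delta,0)$-summary of $M_{\rm noeig}$ consisting of $O(km)$ numbers. For every $\eta\in(0,1]$, random rounding turns it into an $(\varepsilon,\delta,\eta)$-summary of $O(km\log(2/\eta))$ bits.

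The proof is in Appendix A.2. The vector form of the lemma of Miani et al. controls the unsquared norm $\|U^\top v\|$. That guarantee also needs only a summary linear in $k$ (proof in Appendix A.3).

**Corollary 3.2 (Projection norms).** One pass over $V$ yields $O\big(k\varepsilon^{-2}\log\frac1\varepsilon\log\frac1{\varepsilon\delta}\big)$ numbers from which, for each fixed $X$, one recovers $\|U^\top X\|\pm\varepsilon\|X\|$ with probability $1-\delta$.

**Memory footprint.** Preprocessing holds $O(km+k^2\log(1/\varepsilon)\log(1/\delta))$ numbers besides the Lanczos state. Queries need only the summary and $O(\log(2k)\log(1/\delta))$ words of seed.

**Time footprint.** Counting a hash evaluation as one operation, a query takes time $O\big(t(p\log^3(2k)\log(1/\delta)+km)\big)$.

### 3.2 Refined sketch for a general spectrum

Suppose now that the eigenvalues are known and the orthonormal $u_i$ can be streamed. A rounded TensorSketch of $\Gamma M^{1/2}-\Gamma$ has noise of about the same size in every direction. This is acceptable where $M$ is close to the identity, but too large where $M$ is small.

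The encoder can measure that noise by querying its own summary at the $u_i$. It then sketches the error along the stiff directions, with half the rounding step, and repeats. Direction $i$ takes part in about $\log\bar\lambda_i$ refinements, each costing $O(d)$ bits.

Let $h=\lfloor\log_4\max\{1,\bar\lambda_1\}\rfloor$. Define $P_0=UU^\top$ and $k_0=\sum_i\min\{1,\lambda_i\}^2$. For $j\ge1$, let $P_j$ project onto the span of $\{u_i:\bar\lambda_i\ge4^j\}$, and let $k_j$ be its rank.

> **Algorithm 2: Refined sketch (one branch)**
>
> 1. Set $\Theta_{-1}=\Gamma$. For $j=0,\dots,h$, perform steps 2–4.
> 2. Draw a TensorSketch $\mathcal T_j$ of size $1200\,dk_j$, rounded up.
> 3. In one pass, accumulate $\mathcal T_j(A_j)$, where
> $$A_j=(\Gamma M^{1/2}-\Theta_{j-1})P_j=\sum_{i:\,P_ju_i=u_i}\big((1+\lambda_i)^{-1/2}\Gamma u_i-\Theta_{j-1}u_i\big)u_i^\top .$$
> 4. Round it randomly with step $\Delta_j=2^{-j}/\sqrt d$ and store the result $z_j$. This implicitly defines $\Theta_j=\Theta_{j-1}+\mathcal T_j^*z_j$.
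> 5. On query $X$, output $\Theta_hX$.

**Theorem 3.3 (Refining the sketch).** Suppose $\lambda_k\ge\varepsilon$ and $\mathcal I<\infty$. In $h+1$ passes, Algorithm 2 produces an $(\varepsilon,\delta,\eta)$-summary of $O(m\mathcal I)$ bits.

The proof is in Appendix A.4. The condition on $\lambda_k$ is mild, since discarding all eigenvalues below $c\varepsilon$ changes every score by a factor of at most $1+c\varepsilon$.

**Memory and time footprint.** Preprocessing holds $O(m(1+\mathcal I))$ numbers besides the current vector. The seed takes $O((h+1)\log(1/\delta))$ words. Processing one vector, or one query column, takes time $O((h+1)p\log(1/\delta))+\tilde O(m(1+\mathcal I))$.

**Use with Lanczos.** For $M_{\rm noeig}$ and orthonormal $V$, take $U=V$. With $\eta=1$ we have $h=0$, so the additive guarantee needs one pass and only $O(p+km)$ working memory.

For $M_{\rm eig}=(I+VTV^\top)^{-1}$, with orthonormal $V$ and with $T$ divided by the prior precision, we have
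$$A_j=\big(\Gamma V(I+T)^{-1/2}-\Theta_{j-1}V\big)\Pi_jV^\top$$
for a spectral projector $\Pi_j$ of $T$. One pass collects the $d\times k$ matrices $\Gamma V$ and $\Theta_{j-1}V$, and a second pass sketches $A_j$.

### 3.3 Optimality

**Theorem 3.4 (Lower bound for every spectrum).** There is an absolute constant $c_0$ with the following property. Let $\varepsilon\le1/c_0$ and $p\ge3k+m$. Fix any spectrum with $\lambda_k\ge c_0\varepsilon$ and $\mathcal I<\infty$. Every $(\varepsilon,\delta,\eta)$-summary that is valid for all $U$ uses $\Omega(m\mathcal I)$ bits in the worst case. This holds even for $t=1$, with unlimited computation and shared randomness.

The proof is in Appendix B.1. Under these hypotheses, Theorems 3.3 and 3.4 give the following optimal sizes.

| Covariance | Error | Optimal number of bits |
|---|---|---|
| $M_{\rm noeig}$ | additive | $\Theta(km)$ |
| $M_{\rm noeig}$ | relative, with floor $\eta$ | $\Theta(km\log(2/\eta))$ |
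| $M_{\rm eig}$ | additive | $\Theta(m\sum_i\min\{1,\lambda_i\}^2)$ |
| $M_{\rm eig}$ | relative | $\Theta(m\sum_i\log(1+\lambda_i^2))$ |

The temporary $k^2$ term in Algorithm 1 is also unavoidable for general $V$ (proof in Appendix B.2).

**Proposition 3.5 (Working memory).** Let $p>k\ge4$. Any algorithm that reads the columns of an arbitrary full-rank $V$ once and outputs a $(\frac1{10},\frac1{10},1)$-summary of $M_{\rm noeig}$ uses $\Omega(k^2)$ bits of working memory.

## 4 Related work

**Sketched curvature.** The closest work is Miani et al. (2024), whose algorithm is also presented in Miani (2026). Hu et al. (2026) analyze a sketched regularized inverse. They show that a sketch dimension of order $d_{\rm eff}/\varepsilon^2$, where $d_{\rm eff}$ is the effective dimension, is sufficient and in the worst case necessary for that estimator. Its sketched curvature matrix has size quadratic in this dimension.

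**Quadratic forms.** Andoni et al. (2016) show that general positive semidefinite forms need $\tilde\Theta(p\varepsilon^{-2})$ bits in the same per-query model. Theorems 3.3 and 3.4 replace $p$ by a function of the spectrum, with no logarithmic gap.

**Upper bounds implied by known tools.** Three existing ideas give parts of our upper bounds.

- For a dense Gaussian sketch, the sketched least-squares residual has an exact chi-square law (Browne and Andrews, 2023). This gives relative error with $k+O(m)$ rows. Storing the smaller of the sketched range and its complement takes $O(km)$ numbers. However, the Gaussian matrix is larger than $U$ and slower to apply.
- An inner product sketch (Kremer et al., 1999) of $I-M$ gives the additive case.
- Channel simulation (Harsha et al., 2010) encodes samples of $\mathcal N(0,M)$ at about their KL cost. It searches through exponentially many shared samples.

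To our knowledge, the fast relative-error constructions and the lower bound for every spectrum are new.

**Techniques.** Sketched QR as a preconditioner goes back to Rokhlin and Tygert (2008); see also Balabanov and Grigori (2022). The Neumann series with independent factors appears in Agarwal et al. (2017), and inversion bias is studied by Dereziński et al. (2021). Algorithm 2 is a form of successive refinement (Equitz and Cover, 1991). Theorem 3.4 combines side information at several scales, as in Jayram and Woodruff (2013), with the data-processing approach to correlation testing of Hadar et al. (2019). Proposition 3.5 is in the spirit of the streaming rank bounds of Clarkson and Woodruff (2009).

## 5 Conclusion

A rank-$k$ uncertainty score can be stored to relative error in memory linear in $k$, with no dependence on the number of outputs. For a Laplace covariance, the optimal number of bits is $\varepsilon^{-2}\log(1/\delta)$ times its divergence from the prior, up to constants.

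**Limitations.** As in Miani et al., queries must be independent of the seed. Algorithm 2 needs orthonormal vectors, and several passes when $h>0$. The working memory of Algorithm 1 is optimal only up to logarithms and word length. We give no floating-point analysis and no experiments.

## A Dimensionality reduction

Fix the query $X$, and write $\sigma=\sigma(X)$ and $\mu=\sigma+\eta\|X\|^2$. It suffices to show that one repetition has error at most $\varepsilon\mu$ with probability $0.9$. The median then fails with probability at most $\delta$.

### A.1 Proof of "Sketching inner products" Lemma, and a consequence

For an index pair $u=(i,j)$, put $\chi_u=\xi_i\xi'_j$. The TensorSketch error is
$$\sum_{u\ne v}A_uA'_v\chi_u\chi_v\mathbf 1[u,v\text{ share a bucket}],$$
which has mean zero. Distinct indices share a bucket with probability $1/s$, and all fourth mixed moments of the $\chi_u$ are nonnegative. The second moment is therefore at most
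$$\frac1s\,\mathbb E\Big[\Big(\sum_u|A_u|\chi_u\Big)^2\Big(\sum_u|A'_u|\chi_u\Big)^2\Big].$$
Apply $\mathbb E(\sum_ia_i\xi_i)^4\le3\|a\|^4$ first to $\xi$ and then, using Minkowski's inequality, to $\xi'$. This gives $\mathbb E(\sum_u|A_u|\chi_u)^4\le9\|A\|^4$, and Cauchy–Schwarz proves the claim.

The same argument covers a CountSketch of one column. Minkowski and Cauchy–Schwarz extend it to several columns. ∎

Summing the lemma over pairs of columns gives, for a CountSketch $C$ of size $s$,
$$\mathbb E\|A^\top(C^\top C-I)A'\|^2\le9\|A\|^2\|A'\|^2/s.\tag{1}$$

Call a random matrix $D$ *$\nu$-diffuse* if
$$\mathbb E\|D\|^2\le\nu\qquad\text{and}\qquad\mathbb E\langle A,D\rangle^2\le\nu\|A\|^2/d\quad\text{for every fixed }A.$$
By Minkowski's inequality, $\sqrt\nu$ is subadditive under sums, with no independence needed. Left multiplication by a fixed matrix multiplies $\nu$ by at most its squared operator norm. A matrix that is conditionally $\nu$-diffuse, for a random $\nu$, is $\mathbb E\nu$-diffuse.

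**Lemma A.1 (Two branches).** Let $F$ be fixed with $\|F\|^2\le\nu$, and let $D_1,D_2$ be independent and $\nu$-diffuse. Then $\langle F+D_1,F+D_2\rangle$ estimates $\|F\|^2$ with mean squared error $O(\nu^2/d)$. So does $\langle\Gamma(F+D_1),\Gamma(F+D_2)\rangle$, if $\Gamma$ is an independent CountSketch of size $d$.

*Proof.* Each of $\langle F,D_1\rangle$, $\langle F,D_2\rangle$ and $\langle D_1,D_2\rangle$ has second moment at most $\nu^2/d$. For the last one, condition on $D_1$. By Lemma 2.2, inserting $\Gamma$ adds an error with second moment at most $\frac9d\,\mathbb E\|F+D_1\|^2\,\mathbb E\|F+D_2\|^2\le144\nu^2/d$. ∎

### A.2 Proof of "One pass, relative error" Theorem

Let $Q=I-UU^\top$. By Theorem 2.3 and Markov's inequality, with probability at least $0.97$ the embedding succeeds and
$$\|SQX\|^2\le100\sigma,\qquad\|SX\|^2\le100\|X\|^2 .$$
Fix such an $S$. The two branches are now independent apart from $\Gamma$. Since $SB=U_S$ has orthonormal columns, the eigenvalues of $H=B^\top B$ lie in $[\frac34,\frac54]$. In particular $\|B\|^2\le5k/4$.

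**The Neumann series.** We claim that, for every fixed $G$,
$$(H^{-1}-K)G\ \text{ is }\ O(\|G\|^2)\text{-diffuse}.\tag{2}$$
Put $G_0=G$ and $G_j=(I-H_j)G_{j-1}$. Given $G_{j-1}$, the matrix $(H_j-H)G_{j-1}$ has mean zero. By (1), its expected squared norm is at most
$$\frac9{s_j}\cdot\frac{5k}4\cdot\frac54\|G_{j-1}\|^2\le\frac1{16}\|G_{j-1}\|^2 .$$
As $I-H$ has operator norm at most $1/4$, induction gives $\mathbb E\|G_j\|^2\le8^{-j}\|G\|^2$.

We have $KG=\sum_{j=1}^\ell G_{j-1}$. Summing the identities $G_{j-1}-G_j=H_jG_{j-1}$ therefore yields
$$(H^{-1}-K)G=H^{-1}\Big(G_\ell+\sum_{j=1}^\ell(H_j-H)G_{j-1}\Big).$$
The term $G_\ell$ is $\|G\|^2$-diffuse because $8^{-\ell}\le1/d$. By Lemma 2.2 and $s_j\ge2^{-j}d$,
$$\mathbb E\langle A,(H_j-H)G_{j-1}\rangle^2=O\big(4^{-j}\|G\|^2\|A\|^2/d\big).$$
Thus the $j$-th summand is $O(4^{-j}\|G\|^2)$-diffuse. Subadditivity proves (2).

**The sketched coefficients.** For any fixed $Y$, define $D(Y)=H^{-1}B^\top Y-LC_0Y$. With $G=B^\top C_0^\top C_0Y$,
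$$D(Y)=(H^{-1}-K)G-H^{-1}(G-B^\top Y).$$
By (1) and Lemma 2.2, $G-B^\top Y$ is $O((k+d)\|Y\|^2/s_0)$-diffuse. Since $G$ is independent of $K$, (2) implies that
$$D(Y)\ \text{ is }\ O\Big(\|B^\top Y\|^2+\frac{k+d}{s_0}\|Y\|^2\Big)\text{-diffuse}.\tag{3}$$

**Relative error.** Take $Y=X-BU_S^\top SX$. The map $I-BU_S^\top S$ annihilates $B$, so $Y=QX-BU_S^\top SQX$. Hence $QY=QX$ and $\|Y\|^2=O(\sigma)$. The definition of $\Phi$ and the identity $Q=I-BH^{-1}B^\top$ give
$$X-B\Phi\Sigma X=Y-BLC_0Y=QX+BD(Y).\tag{4}$$
The branch output is $\Gamma$ times (4). By (3), $BD(Y)$ is $O(\sigma)$-diffuse, and it is independent of $\Gamma$. Lemma A.1 bounds the mean squared error by $O(\sigma^2/d)$. By Chebyshev's inequality, the error is at most $\varepsilon\sigma$ with probability $0.99$.

If $k\ge d$, the stored matrix has shape $d\times\Theta(k)$. Otherwise the factors have shapes $d\times k$ and $k\times\Theta(d)$. Every stored matrix thus has $\Theta(kd)$ entries, which proves the first assertion.

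**Accuracy after rounding.** Round every stored matrix with step $\Delta=\sqrt{\eta/d}$. If $N$ is a rounding error with at most $d$ rows and $W$ is fixed, then $NW$ is $\eta\|W\|^2$-diffuse. This follows because the entries of $N$ are independent and centered.

If $k<d$, let $\tilde\Phi$ be the rounded $\Phi$, let $N$ be the rounding error of $\Gamma B$, and put $W=\tilde\Phi\Sigma X$. If $k\ge d$, let $\tilde\Phi=\Phi$, let $N$ be the rounding error of $Z$, and put $W=\Sigma X$. In both cases the branch outputs
$$\Gamma R-NW,\qquad R=X-B\tilde\Phi\Sigma X.$$
We have $\mathbb E\|\Sigma X\|^2\le101\|X\|^2$. So (4) and the observation on rounding show that $R-QX$ is $O(\mu)$-diffuse. Also $\mathbb E\|W\|^2=O(\|X\|^2)$, where for $k<d$ we use $BW=X-R$.

The pairs $(R_1,W_1)$ and $(R_2,W_2)$ of the two branches, and $\Gamma$, are mutually independent. By Lemma A.1, $\langle\Gamma R_1,\Gamma R_2\rangle$ has mean squared error $O(\mu^2/d)$. Given all other randomness, $N_1$ and $N_2$ are independent rounding errors, so
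$$\mathbb E\langle\Gamma R_1,N_2W_2\rangle^2\le\frac\eta d\,\mathbb E\|R_1\|^2\,\mathbb E\|W_2\|^2,\qquad\mathbb E\langle N_1W_1,N_2W_2\rangle^2\le\frac{\eta^2}d\,\mathbb E\|W_1\|^2\,\mathbb E\|W_2\|^2 .$$
These terms and the symmetric one are $O(\mu^2/d)$. Chebyshev's inequality applies again.

**Bit count.** Since $I-LC_0B=D(B)$, (3) gives $\mathbb E\|I-LC_0B\|^2=O(k)$. By (2), $\mathbb E\|L\|^2=O(\mathbb E\|C_0B\|^2)=O(k)$. Hence $\Phi$, $\Gamma B$ and $Z$ all have expected squared norm $O(k)$. Abort if any of these squared norms exceeds a large constant times $k$. This has probability at most $0.01$.

A prefix code stores the rounding of an entry $a$ in $O(\log(2+|a|/\Delta))$ bits. By concavity, a matrix with $n=\Theta(kd)$ entries and squared norm $O(k)$ takes
$$O\Big(n\log\Big(2+\sqrt{k/(n\Delta^2)}\Big)\Big)=O(kd\log(2/\eta))$$
bits. ∎

### A.3 Extension to projection norms

Normalize $\|X\|=1$ and put $\psi=\|U^\top X\|^2$. For each $\gamma\in\{1,\frac12,\frac14,\dots\}$ with $\gamma\ge\varepsilon/4$, run Algorithm 1 with three changes:

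- Let $d$ be a large constant multiple of $\gamma^2/\varepsilon^2$.
- Let $s_0=\Theta((k+d)/\gamma^2)$.
- Store $(\Gamma B)L$ in place of $Z$, and let the branch output $\Gamma BLC_0X$.

A branch stores $O(kd/\gamma^2)=O(k/\varepsilon^2)$ numbers. We have $BLC_0X=UU^\top X-BD(X)$, and $BD(X)$ is $O(\psi+\gamma^2)$-diffuse by (3). Apply Lemma A.1 and take medians of $O(\log\frac1{\varepsilon\delta})$ repetitions. With probability $1-\delta$, the resulting estimates satisfy, for all $\gamma$,
$$|\hat\psi_\gamma-\psi|\le\frac\varepsilon{40\gamma}(\psi+\gamma^2)\le\frac{\psi+\gamma^2}{10}.$$
Return $\hat\psi_\gamma^{1/2}$ for the largest $\gamma$ with $\hat\psi_\gamma\ge\gamma^2$, or zero if there is none.

If this test fails at a scale $\gamma'$, then $\psi\le\frac{11}9\gamma'^2$. So if it fails at every scale, $\psi\le\varepsilon^2$ and zero is a valid answer. Otherwise the chosen scale satisfies $\psi\le5\gamma^2$, and
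$$|\hat\psi_\gamma^{1/2}-\psi^{1/2}|\le|\hat\psi_\gamma-\psi|/\gamma\le\varepsilon.\qquad∎$$

### A.4 Proof of "Refining the sketch" Theorem

Write $\Theta=\Gamma M^{1/2}$. Since $1-(1+\lambda)^{-1/2}\le\min\{1,\lambda\}$, we have $\mathbb E\|\Theta-\Gamma\|^2\le k_0$. By Markov's inequality and Lemma 2.2, with probability at least $0.98$,
$$\|\Theta-\Gamma\|^2\le100k_0,\qquad\big|\|\Theta X\|^2-\sigma\big|\le\varepsilon\sigma/2 .$$
Fix such a $\Gamma$. The two branches are now independent.

**The error recursion.** Let $N_j=\mathcal T_j^*z_j-A_j$. Then
$$\Theta_j-\Theta=(\Theta_{j-1}-\Theta)(I-P_j)+N_j .$$
The ranges of the $P_j$ are decreasing, $P_{h+1}=0$, and $(\Gamma-\Theta)(I-P_0)=0$. It follows that
$$A_{j+1}=-N_jP_{j+1},\qquad\Theta_h-\Theta=\sum_{j=0}^hN_j(I-P_{j+1}).\tag{5}$$

**Noise at each level.** Given the earlier levels, $N_j$ has mean zero. Lemma 2.2 and the rounding variance give, for every fixed $A$,
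$$\mathbb E\langle A,N_j\rangle^2\le\Big(\frac{9\,\mathbb E\|A_j\|^2}{1200\,dk_j}+\frac{\Delta_j^2}4\Big)\|A\|^2 .$$
We show by induction that
$$\mathbb E\|A_j\|^2\le100\cdot4^{-j}k_j,\qquad\mathbb E\langle A,N_j\rangle^2\le\Delta_j^2\|A\|^2.\tag{6}$$
The first bound holds for $j=0$, and at every level it implies the second by the preceding display. Now apply the second bound to $A=e_ru_i^\top$, and sum over $r\le d$ and over the $u_i$ in the range of $P_{j+1}$. By (5), $\mathbb E\|A_{j+1}\|^2\le dk_{j+1}\Delta_j^2=4^{-j}k_{j+1}$. This closes the induction.

**Accuracy.** Let $\Omega=\sum_{j=0}^h4^{-j}(I-P_{j+1})$. Its eigenvalue on $u_i$ is at most
$$\frac43\min\Big\{1,\frac4{\bar\lambda_i}\Big\}\le\frac7{1+\bar\lambda_i}\le7\Big(\frac1{1+\lambda_i}+\eta\Big).$$
On the orthogonal complement of the $u_i$ it is at most $4/3$. Thus $\Omega\preceq7(M+\eta I)$.

The $N_j$ are martingale differences, so (5) and (6) give
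$$\mathbb E\langle A,(\Theta_h-\Theta)X\rangle^2=\sum_j\mathbb E\langle AX^\top(I-P_{j+1}),N_j\rangle^2\le\frac{\|A\|^2}d\operatorname{Tr}(X^\top\Omega X)\le\frac{7\mu}d\|A\|^2 .$$
Applying this to each column of $X$ with $A=e_r$, and summing, gives $\mathbb E\|(\Theta_h-\Theta)X\|^2\le7\mu$. So $(\Theta_h-\Theta)X$ is $7\mu$-diffuse. By Lemma A.1 with $F=\Theta X$, the repetition returns $\|\Theta X\|^2\pm\varepsilon\mu/2$ with probability $0.99$.

**Bit count.** Let $n_j$ be the length of $z_j$. Since $dk_0\ge d\varepsilon^2\ge1$, we have $n_j=\Theta(dk_j)$ for all $j\le h$. Moreover
$$\sum_{j=0}^hk_j=\sum_i\Big(\min\{1,\lambda_i\}^2+\lfloor\log_4\max\{1,\bar\lambda_i\}\rfloor\Big)=O(\mathcal I).$$
Random rounding preserves expected absolute values. By Cauchy–Schwarz and (6),
$$\mathbb E\|z_j/\Delta_j\|_1\le\sqrt{n_j\,\mathbb E\|A_j\|^2}\big/\Delta_j\le\sqrt{100\,dk_jn_j}\le n_j .$$
Writing the integers $z_j/\Delta_j$ in signed unary therefore takes at most $3\sum_jn_j=O(d\mathcal I)$ bits in expectation. Abort if a branch exceeds $100$ times this bound. The total failure probability of the repetition is at most $0.05$. ∎

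## B Lower bounds

### B.1 Proof of "Lower bound for every spectrum" Theorem

We hide independent Gaussian vectors in the eigenvectors, at geometrically decreasing scales. A summary must detect a weak correlation with each hidden vector, and this forces it to hold information about all of them.

**The instance.** Let $n=p-k\ge2k+m$ and $h_a=1+\lfloor\log_4\max\{1,\bar\lambda_a\}\rfloor$. For $a\le k$ and $1\le j\le h_a$, draw independent $z_{a,j}\sim\mathcal N(0,I_n/n)$. Set
$$g_a=\sum_{j=1}^{h_a}2^{-j}z_{a,j},\qquad w_a=(e_a,g_a)\in\mathbb R^k\times\mathbb R^n .$$
Let $u_1,\dots,u_k$ be the Gram–Schmidt orthonormalization of $w_1,\dots,w_k$. Let $Q_l$ project onto the orthogonal complement of $w_1,\dots,w_l$, with $Q_0=I$.

Put $\kappa_l=1/(1+\lambda_l)$ for $1\le l\le k$, and $\kappa_0=0$, $\kappa_{k+1}=1$. The weights $\pi_l=\kappa_{l+1}-\kappa_l$ are nonnegative and sum to one, and
$$M=\sum_{l=0}^k\pi_lQ_l.\tag{7}$$

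**The query.** Fix $(a,j)$ and write $\beta=4^{-j}$. The choice of $h_a$ ensures that
$$\sum_{l<a}\pi_l=\kappa_a\le4\beta,\qquad\eta\le4\beta.\tag{8}$$
For $\rho\in[0,1]$ and a fresh $z'\sim\mathcal N(0,I_n/n)$, define
$$y=\rho z_{a,j}+\sqrt{1-\rho^2}\,z',\qquad x'=\sum_{i<j}2^{-i}z_{a,i}+2^{-j}y,\qquad x=(e_a,x').$$
Then $x-w_a=(0,2^{-j}r)$, where $r=y-\sum_{i\ge j}2^{j-i}z_{a,i}$. With $\theta=\sum_{j<i\le h_a}4^{j-i}\le\frac13$, we have
$$\mathbb E\|r\|^2=2-2\rho+\theta,\qquad\mathbb E\langle r,g_a\rangle=-2^{-j}(1-\rho+\theta).$$
The numbers $\nu=\mathbb E\|g_a\|^2$ and $\nu'=\mathbb E\|x'\|^2$ are at most $1/3$ and do not depend on $\rho$.

Let $D_l=(I+\sum_{b\le l,\,b\ne a}g_bg_b^\top)^{-1}$, which is independent of $(r,g_a,x')$. We use the identity
$$\min_c\big(\|c\|^2+\|v-Gc\|^2\big)=v^\top(I+GG^\top)^{-1}v .$$
For $l<a$, the vector $(e_a,0)$ is orthogonal to $w_1,\dots,w_l$. For $l\ge a$, we have $Q_lx=Q_l(x-w_a)$, and we apply the Sherman–Morrison formula. This gives
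$$\|Q_lx\|^2=\begin{cases}1+x'^\top D_lx',&l<a,\\[4pt]\beta\Big(r^\top D_lr-\dfrac{(r^\top D_lg_a)^2}{1+g_a^\top D_lg_a}\Big),&l\ge a.\end{cases}\tag{9}$$

**Concentration of the score.** Let $q=\log(1/\delta)$, so that $q/n\le\varepsilon^2$. Let $\tau_l=\mathbb E\operatorname{Tr}D_l/n$, which lies in $[\frac12,1]$. We claim that for $v,v'\in\{r,g_a,x'\}$,
$$\big\|v^\top D_lv'-\tau_l\,\mathbb E\langle v,v'\rangle\big\|_{L^{2q}}=O(\varepsilon).\tag{10}$$
The joint law of $(v,v')$ is invariant under simultaneous rotations. Given $D_l$, we may therefore take $D_l$ diagonal, with entries in $[0,1]$. The form is then a sum of $n$ independent terms of subexponential norm $O(1/n)$. By Bernstein's inequality, it is within $O(\sqrt{q/n})$ in $L^{2q}$ of $\mathbb E\langle v,v'\rangle\operatorname{Tr}D_l/n$.

Replacing one $g_b$ changes $\operatorname{Tr}D_l$ by at most one. McDiarmid's inequality gives $\|\operatorname{Tr}D_l/n-\tau_l\|_{L^{2q}}=O(\sqrt{qk}/n)=O(\varepsilon)$. This proves (10).

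Consider the map $(\alpha_1,\alpha_2,\alpha_3)\mapsto\alpha_1-\alpha_2^2/(1+\alpha_3)$ on the region $\alpha_3\ge0$. It changes by $O(e+e^2)$ when its argument moves a distance $e$ from a point with $|\alpha_2|\le1$. Hence, for $l\ge a$, (9) and (10) show that $\|Q_lx\|^2$ is within $O(\varepsilon\beta)$ in $L^q$ of $\beta f_l(\rho)$, where
$$f_l(\rho)=\tau_l(2-2\rho+\theta)-\frac{\tau_l^2\beta(1-\rho+\theta)^2}{1+\tau_l\nu}.$$
Since $\beta\le\frac14$ and $1-\rho+\theta\le\frac43$, we have $-f_l'(\rho)\ge2\tau_l(1-\frac13)\ge\frac23$.

Define the deterministic function
$$F(\rho)=\sum_{l<a}\pi_l(1+\tau_l\nu')+\beta\sum_{l\ge a}\pi_lf_l(\rho).$$
By (7), (8) and Minkowski's inequality,
$$\|\sigma(x)-F(\rho)\|_{L^q}=O(\varepsilon\beta),\qquad|F(\rho)|=O(\beta),\qquad F(0)-F(\rho)\ge\tfrac23\beta\rho(1-\kappa_a).\tag{11}$$

**A correlation test.** Markov's inequality for the $q$-th moment gives $|\sigma(x)-F(\rho)|=O(\varepsilon\beta)$ with probability $1-\delta$. Likewise, (10) with $l=0$ gives $\|x\|^2=O(1)$ with probability $1-\delta$.

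The pair $(M,x)$ is independent of the summary's randomness, so Definition 2.1 applies to it. Using (8), we obtain an absolute constant $c_1$ such that, for each $\rho$,
$$\Pr\big(|\hat\sigma(x)-F(\rho)|\le c_1\varepsilon\beta\big)\ge1-3\delta .$$
Set $\rho_a=4c_1\varepsilon/(1-\kappa_a)$. We have $1-\kappa_a\ge\frac12\min\{1,\lambda_a\}\ge c_0\varepsilon/2$, so $\rho_a\le\frac12$ once $c_0\ge16c_1$. By (11), $F(0)-F(\rho_a)>2c_1\varepsilon\beta$. Thresholding $\hat\sigma(x)$ therefore distinguishes $\rho=\rho_a$ from $\rho=0$, with each error probability at most $3\delta$.

**Counting information.** Let $\Xi$ be the stored string. Let $\omega$ be the seed, which we may assume contains all randomness of the encoder and decoder. Put $W=(\Xi,\omega,z_{a,1},\dots,z_{a,j-1})$.

The test is a function of $(W,y)$. The law of this pair at $\rho=0$ is the product of its marginals at $\rho=\rho_a$. By data processing, the mutual information at $\rho=\rho_a$ satisfies
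$$\mathrm I(W;y)\ge(1-6\delta)\log\frac{1-3\delta}{3\delta}=\Omega(\log(1/\delta)).$$

The Gaussian channel $z\mapsto\rho z+\sqrt{1-\rho^2}z'$ multiplies the KL divergence from $\mathcal N(0,I_n/n)$ by at most $\rho^2$. This is the entropy decay of the Ornstein–Uhlenbeck semigroup (Bakry et al., 2014, Chapter 5). Applying it to the law of $z_{a,j}$ given $W$ yields $\mathrm I(W;y)\le\rho_a^2\,\mathrm I(W;z_{a,j})$. Hence
$$\mathrm I(\Xi;z_{a,j}\mid\omega,z_{a,1},\dots,z_{a,j-1})=\mathrm I(W;z_{a,j})=\Omega\big(m\min\{1,\lambda_a\}^2\big).$$

Sum over $j$ by the chain rule. Then sum over $a$, using that the families $(z_{a,j})_j$ are independent given $\omega$. The entropy of $\Xi$ is at least
$$\sum_a\mathrm I\big(\Xi;(z_{a,j})_j\mid\omega\big)=\Omega\Big(m\sum_ah_a\min\{1,\lambda_a\}^2\Big)=\Omega(m\mathcal I).$$
The last step uses $\log(1+\bar\lambda_a^2)\le\lambda_a^2$ when $\lambda_a\le1$, and $\log(1+\bar\lambda_a^2)=O(h_a)$ otherwise. ∎

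### B.2 Proof of "Working memory" Proposition

It suffices to treat $k=2n$ and $p=2n+1$ with $n\ge2$. The other cases follow by padding with zero coordinates and, for odd $k$, adding one new coordinate vector.

In the Index problem, Alice holds $A\in\{0,1\}^{n\times n}$ and sends one message to Bob, who holds $(i,j)$ and must output $A_{ij}$. Success probability $0.9$ requires $\Omega(n^2)$ bits, even with shared randomness (Kremer et al., 1999).

Alice feeds the algorithm the columns $(e_l,Ae_l,0)$ for $l\le n$ and sends its state. Bob appends $(0,e_l,0)$ for all $l\ne i$, and then $(ne_j,0,1)$. These $2n$ columns are linearly independent, and their orthogonal complement is spanned by
$$(-A^\top e_i,\ e_i,\ nA_{ij}).$$
The score of the last coordinate vector is therefore zero if $A_{ij}=0$, and at least $n^2/(n^2+n+1)\ge4/7$ if $A_{ij}=1$. With probability $0.9$, the estimate is at most $0.1$ in the first case and at least $0.4$ in the second. So Bob recovers $A_{ij}$, and the state has $\Omega(k^2)$ bits. ∎
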